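# On the Helly Number for Committees of Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many inequalities are needed to witness that a system of strict homogeneous linear inequalities has no small committee. For fixed dimension $n\ge3$, we prove that if all subsystems of at most $Cq^{3/2-1/(2n-2)}\ln 2q$ inequalities have committees of at most $q$ elements, then the whole system has a committee of $O(q^{2-2/n})$ elements. For $n\ge12$, the same hypothesis on subsystems of at most $cq^{3/2-1/(2\lfloor n/3\rfloor-4)}$ inequalities implies no bound at all, even in general position. Thus, the critical exponent tends to $3/2$ as $n$ grows. For $n\ge12$, it follows that a large minimal committee does not force a large subsystem uniformly distributed according to Gale. If arbitrary voting rules are admitted in place of the majority, such a subsystem is forced, in general position, for every $n\ge2$.

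## INTRODUCTION

A committee of an inconsistent system is a sequence of vectors such that each inequality is satisfied by most of them (see the survey [1]). Khachai [2] showed that a system of $m$ inequalities in $\mathbb R^n$ uniformly distributed according to Gale [3] needs about $m/(n-1)$ vectors, which is the most that general position allows. A large uniformly distributed subsystem therefore certifies that a system has no small committee.

This paper concerns the converse. Must a system with a very large minimal committee contain a large uniformly distributed subsystem? If not, how many of its inequalities have to be exhibited to rule out a committee of $q$ elements?

Gale's systems suggest that the number is linear in $q$, while duality and sampling give an almost quadratic bound. We show that in high dimension the exponent is close to $3/2$. For $n\ge12$ the first question has a negative answer. The majority rule itself is responsible, since for unrestricted voting rules the answer is positive.

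## PROBLEM OF LOCAL OBSTRUCTIONS

We identify the system
$$(a,x)>0\quad(a\in A)\tag{1}$$
with the finite set $A\subset\mathbb R^n$, $n\ge2$. It is in *general position* if any $n$ or fewer of its vectors are linearly independent. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the dimension.

The *vote* of $x$ is the function $v_x(a)$ equal to $1$ if $(a,x)>0$ and to $-1$ otherwise. A sequence $(x^1,\dots,x^q)$ is a *committee* of (1) if $\sum_i v_{x^i}\ge1$ on $A$. Let $q(A)$ be the least length of a committee. The real relaxation of this problem has the value
$$\tau(A)=\inf\Big\{\sum_i\lambda_i:\ \lambda_i\ge0,\ \sum_i\lambda_iv_{x^i}\ge1\text{ on }A\Big\}.$$
Define the *excess* by $\operatorname{ex}(A)=\max_x\sum_{a\in A}v_x(a)$. Summing the votes of a minimal committee over $A$ gives
$$q(A)\operatorname{ex}(A)\ge|A|.\tag{2}$$

A system of $2k+n-1$ inequalities in general position is *uniformly distributed* if $\operatorname{ex}(A)\le n-1$, that is, if no consistent subsystem has more than $k+n-1$ inequalities. Equivalently, each open half-space bounded by a hyperplane through the origin contains at least $k$ of its vectors. The following result is known [2]. Its construction goes back to Mazurov [4].

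**Theorem 1.** A system in general position with at most $2k+n$ inequalities satisfies $q(A)\le2\lceil k/(n-1)\rceil+1$. Equality holds for uniformly distributed systems of $2k+n-1$ inequalities.

**Definition.** The *Helly number* $H_n(q)$ is the least $s$ for which $q(A)$ is bounded over all systems $A\subset\mathbb R^n$ in general position such that
$$q(B)\le q\quad\text{for all }B\subseteq A,\ |B|\le s.\tag{3}$$

Helly's theorem gives $H_n(1)=n+1$. Theorem 1 gives $H_n(q)\ge(n-1)q+2$ for odd $q$.

We know of no earlier study of the growth of $H_n(q)$, but standard methods give an upper bound. If $\tau(A)>2q$, duality provides a distribution on $A$ under which every vote has mean below $1/(2q)$. A sample approximating this distribution has no committee of at most $q$ elements. If $\tau(A)\le2q$, boosting [5] yields a bounded committee. Boosting is applied to minimal committees in [6], and Hanneke, Livni, and Moran [7] use duality and sampling to bound a related Helly number.

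With the optimal discrepancy bound [8], this argument gives $H_n(q)=O(q^{2-2/n})$. Alon, Gonen, Hazan, and Moran [9] showed that the exponent $2-2/n$ cannot be lowered in the passage from $\tau(A)$ to $q(A)$. We shall see that it can be lowered for $H_n(q)$ whenever $n\ge3$.

We use two known theorems, together with the fact that open homogeneous half-spaces cut only $O(r^{n-1})$ different subsets from $r$ vectors of $\mathbb R^n$. For $d\ge2$, put
$$\beta_d=\frac12-\frac1{2d}.$$

**Theorem 2** (Matoušek [8]). Suppose that a family of subsets of an $N$-element set has $O(r^d)$ traces on every $r$-element subset, where $d\ge2$. Then the elements can be given signs $\pm1$ so that the sum over each member of the family is $O(N^{\beta_d})$ in absolute value.

**Theorem 3** (see [10]). Suppose that a family of subsets of a finite probability space has at most $\Pi$ traces on any set of at most $2s$ points, and let $\varepsilon s\ge8$. Then the probability that $s$ independent random points miss some member of measure greater than $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon s/2}$.

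## UPPER ESTIMATE

The first lemma is the usual passage from discrepancy to rounding [11].

**Lemma 1.** Let $d\ge2$, $x^1,\dots,x^N\in\mathbb R^{d+1}$, $\lambda_i\ge0$, and $\sum\lambda_i\le W$, where $W\ge1$. There are integers $k_i\ge0$ with $\sum k_i\le W$ such that
$$\Big|\sum_i(\lambda_i-k_i)v_{x^i}(a)\Big|\le C_0W^{\beta_d}\quad(a\in\mathbb R^{d+1}),$$
where $C_0\ge1$ is a constant.

**Proof.** Round the weights down to multiples of $2^{-j_0}$, with $j_0$ so large that the total change is at most 1. Then proceed for $j=j_0,\dots,1$ as follows.

At most $2^jW$ weights are odd multiples of $2^{-j}$. Apply Theorem 2 to their indices, using the sets $\{i:(a,x^i)>0\}$ and the set of all these indices. Reversing all signs if necessary, assume that their sum is nonpositive. Change each of these weights by $2^{-j}$ times its sign.

The weights become nonnegative multiples of $2^{-j+1}$, and their sum does not increase. The weighted sum of votes changes by $O(2^{-j}(2^jW)^{\beta_d})$ at each point. These errors add up to $O(W^{\beta_d})$. □

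The next proof does not try to approximate the means of all votes by a sample. It bounds only the total amount by which a committee of the sample fails elsewhere. Large failures are detected by much shorter sequences of votes, as in the margin bounds of Schapire, Freund, Bartlett, and Lee [12]. We use this at all scales simultaneously.

**Theorem 4.** Let $n\ge3$ and $\beta=\beta_{n-1}$. There is a constant $C$ with the following property. If a system $A\subset\mathbb R^n$, not necessarily in general position, satisfies (3) with $s=\lceil Cq^{1+\beta}\ln2q\rceil$, then
$$\tau(A)\le2q,\qquad q(A)=O(q^{2-2/n}).$$

**Proof.** Fix a probability distribution $\mu$ on $A$. We show that some vote has mean at least $1/(2q)$.

For $1\le r\le q$, let $\mathcal R_r$ consist of the sets $\{a\in A:G(a)<z\}$, where $G$ is a sum of at most $r$ votes and $z\in\mathbb R$. This family has $s^{O(r)}$ traces on $2s$ points. Put $\varepsilon=C'(\ln s)/s$, where the constant $C'$ is sufficiently large and independent of $C$. By Theorem 3, a random sample of size $s$ misses a member of $\mathcal R_r$ of measure greater than $r\varepsilon$ with probability at most $4^{-r}$. Hence there is $B\subseteq A$, $|B|\le s$, such that
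$$\mu(U)\le r\varepsilon\quad\text{whenever }1\le r\le q,\ U\in\mathcal R_r,\ U\cap B=\emptyset.\tag{4}$$

Let $F$ be the sum of the votes of a committee of $B$ with at most $q$ elements. Since $F\ge1$ on $B$,
$$\mu\{F<1\}\le q\varepsilon.\tag{5}$$
For $1\le r\le q$, apply Lemma 1 to $(r/q)F$ with $W=r$. We obtain a sum $G_r$ of at most $r$ votes with
$$|F-(q/r)G_r|\le\Delta_r:=C_0qr^{\beta-1}.$$
The set $\{(q/r)G_r<1-\Delta_r\}$ is disjoint from $B$ and contains $\{1-F>2\Delta_r\}$. Thus, by (4),
$$\mu\{1-F>2\Delta_r\}\le r\varepsilon.\tag{6}$$

The numbers $\Delta_r$ decrease. For $z\ge0$, let $\nu(z)$ count the indices $r\le q$ with $2\Delta_r>z$. We claim that
$$\mu\{1-F>z\}\le2\varepsilon\nu(z).$$
If $\nu(z)=0$, then $z\ge2q\ge q+1$ and the set is empty. If $0<\nu(z)<q$, use (6) with $r=\nu(z)+1$. If $\nu(z)=q$, use (5).

Integration gives
$$\int(1-F)\,d\mu\le\int_0^\infty\mu\{1-F>z\}\,dz\le4\varepsilon\sum_{r=1}^q\Delta_r\le\frac{4C_0C'}{\beta}\,q^{1+\beta}\,\frac{\ln s}{s}.$$
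For sufficiently large $C$, the right-hand side is at most $1/2$ for all $q$. Then $\int F\,d\mu\ge1/2$, and one of the votes in $F$ has mean at least $1/(2q)$.

Since $\mu$ was arbitrary, the minimax theorem provides a convex combination $\Phi$ of votes with $\Phi\ge1/(2q)$ on $A$. Hence $\tau(A)\le2q$. Finally, apply Lemma 1 to $W\Phi$, where
$$W=(4C_0q)^{1/(1-\beta)}=O(q^{2-2/n}).$$
The resulting sum of at most $W$ votes is at least $W/(2q)-C_0W^\beta=C_0W^\beta\ge1$ on $A$. □

## LOWER ESTIMATE

In this section, $d\ge2$ and $\beta=\beta_d$, so that $1/(1+\beta)=2d/(3d-1)$. We show that the exponent given by Theorem 4 for dimension $d+1$ is necessary in dimension $3d+6$.

The construction rests on the following observation. If $\sigma_1,\sigma_2$ are permutations of a finite set $\Omega$, then the function
$$\mathcal Lf(w)=f(\sigma_1w)+f(\sigma_2w)-2f(w)$$
has zero sum and cannot be positive everywhere. We arrange that it can be made positive on any small subset by a short sum $f$ of votes. We then transfer both properties to a system of inequalities.

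Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Denote by $\mathcal P_p$ the set of real trigonometric polynomials $g$ on $\mathbb T^d$ with zero mean, with $|g|\le1$, and with all frequencies satisfying $\|\xi\|_\infty<p$. In particular, $\mathcal P_p=\{0\}$ for $p\le1$. Put $\gamma=3^{-d}/2$.

**Lemma 2.** If $p$ is a natural number and $Z\subset\mathbb T^d$ has at most $\gamma p^d$ points, then some $g\in\mathcal P_p$ satisfies $g\ge\gamma$ on $Z$.

**Proof.** The Fejér kernel
$$\prod_{k=1}^d\Big(\frac{\sin\pi py_k}{p\sin\pi y_k}\Big)^2$$
is nonnegative, has mean $p^{-d}$, and has frequencies with $\|\xi\|_\infty<p$. Its translates by the $p^d$ nodes of the grid of step $1/p$ therefore sum to 1. For $\|y\|_\infty\le1/(2p)$, it is at least $(4/\pi^2)^d\ge2\gamma$.

Choose a nearest node for each point of $Z$, and sum the translates over the distinct chosen nodes. This sum lies in $[0,1]$, is at least $2\gamma$ on $Z$, and has mean at most $\gamma$. Subtract its mean. □

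The next lemma is a version, with integer weights, of an approximation theorem of Mao, Siegel, and Xu [13]. We follow their Radon transform argument.

**Lemma 3.** Let $p,D\ge1$, $g\in\mathcal P_p$, and $W=Dp^{(d+1)/2}$. For each finite $Y\subset[0,1)^d$, there is a sum $G$ of $O(W)$ functions $\operatorname{sgn}\ell$, with $\ell$ affine and nowhere zero on $Y$, such that $|G-Dg|\le C_1W^\beta$ on $Y$. The constants do not depend on $Y$.

**Proof.** Let $u$ be the product of $g$ and a fixed real smooth compactly supported function on $\mathbb R^d$ equal to 1 on $[0,1]^d$. By Bernstein's inequality, the derivatives of $u$ of order $k\le d+1$ have $L^2$ norm $O(p^k)$. For a unit vector $\omega$, define the real function
$$u_\omega(z)=\frac12\int_{\mathbb R}\hat u(r\omega)|r|^{d-1}e^{2\pi\mathrm irz}\,dr.$$
Fourier inversion in polar coordinates gives $u(y)=\int u_\omega((\omega,y))\,d\omega$.

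Put $E_\omega=(\|u_\omega\|_2^2+\|u'_\omega\|_2^2)^{1/2}$. By the Plancherel theorem and the Cauchy–Schwarz inequality,
$$\int E_\omega^2\,d\omega=\frac12\int|\hat u(\xi)|^2|\xi|^{d-1}(1+4\pi^2|\xi|^2)\,d\xi=O\big(\|\hat u\|_2\,\|(1+|\xi|)^{d+1}\hat u\|_2\big)=O(p^{d+1}).$$
Hence $\int E_\omega\,d\omega=O(p^{(d+1)/2})$. For $|z|<d$,
$$u_\omega(z)=\frac{u_\omega(d)+u_\omega(-d)}2+\frac12\int_{-d}^du_\omega'(b)\operatorname{sgn}(z-b)\,db.$$
Here both $|u_\omega(\pm d)|$ and $\int_{-d}^d|u'_\omega|$ are $O(E_\omega)$. Thus, on $Y$, the function $g$ is an integral of signs of affine functions, including the constant 1, with total absolute weight $O(p^{(d+1)/2})$.

The pairs $(\omega,b)$ with $(\omega,y)=b$ for some $y\in Y$ form a null set. Group the other pairs by their sign patterns on $Y$, and absorb negative weights by replacing $\ell$ with $-\ell$. Then $Dg$ is a finite nonnegative combination of votes on the vectors $(1,y)\in\mathbb R^{d+1}$, of total weight $O(W)$. Apply Lemma 1. □

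Given a map $\varphi:\Omega\to\mathbb R^{d+2}$, call a function $w\mapsto\operatorname{sgn}(\varphi(w),x)$ a *strict vote* if it never vanishes. The negative of a strict vote is again a strict vote.

**Lemma 4.** For every natural $S$, there are a finite set $\Omega$, permutations $\sigma_1,\sigma_2$ of $\Omega$, and a map $\varphi:\Omega\to\mathbb R^{d+2}$ with the following properties.

(1) The constant 1 is a strict vote.

(2) If $1\le s\le S$, $Z\subseteq\Omega$, and $|Z|\le s$, then some sum $F$ of $O(s^{2d/(3d-1)})$ strict votes satisfies $\mathcal LF\ge2$ on $Z$. The constant does not depend on $S$.

**Proof.**

*Step 1. Parameters.* For each $s\le S$, let $p$ be the least natural number with $\gamma p^{(3d-1)/2}\ge s$. Let $h$ be the power of two with $p^{(d-1)/2}\le h<2p^{(d-1)/2}$. Put
$$D=\kappa p^{(d-1)/2},\qquad p_j=p\,2^{-\lfloor j/d\rfloor},$$
and let $J$ be the first index with $p_J\le1$. The constant $\kappa\ge1$ is chosen as follows.

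For $0\le j<J$, put $W_j=Dp_j^{(d+1)/2}\ge1$ and $\delta_j=\lceil C_1W_j^\beta\rceil$. Since $W_0=\kappa p^d$, summing geometric progressions gives
$$\sum_jW_j=O(\kappa p^d),\qquad M:=h+2\sum_j\delta_j\le(2+C_2\kappa^\beta)\,p^{(d-1)/2},$$
with $C_2$ independent of $\kappa$. As $\beta<1$, we can fix $\kappa=\kappa(d)$ so that
$$M\le\gamma D.\tag{7}$$
Now choose a power of two $T$ and an odd number $P$ such that $T\ge h$ and $P\ge\pi DJp$ for all $s\le S$.

*Step 2. Permutations.* Put
$$Y=\{0,1/P,\dots,(P-1)/P\}^d,\qquad\Omega=(\mathbb Z/T\mathbb Z)\times Y.$$
The map $(y_1,\dots,y_d)\mapsto(y_2,\dots,y_d,2y_1)$ of $\mathbb T^d$ is two-to-one. It permutes $Y$, because $P$ is odd. For $y\in Y$, let $y'$ be its preimage in $Y$. The other preimage is $y'+(\frac12,0,\dots,0)$, which is close to the point
$$y''=y'+\big(\tfrac12+\tfrac1{2P},0,\dots,0\big)\in Y.$$
Define $\sigma_1(\theta,y)=(\theta+1,y')$ and $\sigma_2(\theta,y)=(\theta+1,y'')$. Both are permutations of $\Omega$.

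Let $Kg(y)$ be the average of $g$ over the two preimages of $y$. The operator $K$ annihilates the character of frequency $\xi$ if $\xi_1$ is odd. Otherwise, it changes the frequency to $(\xi_2,\dots,\xi_d,\xi_1/2)$. Consequently, for $g\in\mathcal P_p$, we have $g_j:=K^jg\in\mathcal P_{p_j}$, and $g_J=0$. By Bernstein's inequality,
$$|g_j(y')+g_j(y'')-2g_{j+1}(y)|\le\pi p/P.\tag{8}$$

*Step 3. The map $\varphi$.* Call a function $I(\theta)\operatorname{sgn}\ell(y)$ *elementary* if $I$ is the indicator of a residue class modulo a divisor of $T$, and $\ell$ is affine and nowhere zero on $Y$. Fix one $\ell$ for each of the finitely many sign patterns. Choose $R>1$ so that $R^{-1/2}<|\ell|<R^{1/2}$ on $Y$ for all these representatives.

Let $\rho(\theta)\in\{0,\dots,T-1\}$ be obtained by reversing the $\log_2T$ binary digits of $\theta$, and put
$$\varphi(\theta,y)=(R^{-\rho(\theta)},1,y).$$
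Property (1) is clear. For an integer $k$, the functions $\operatorname{sgn}(R^{k-1/2-\rho(\theta)}\pm\ell(y))$ are strict votes. Their difference is $2\operatorname{sgn}\ell(y)$ if $\rho(\theta)\ge k$ and zero otherwise. A residue class modulo a divisor of $T$ has the form $\{k\le\rho(\theta)<k'\}$. Hence twice any elementary function is a sum of four strict votes.

Since $p^d=O(s^{2d/(3d-1)})$, it remains to find a sum $f$ of $O(p^d)$ elementary functions with $\mathcal Lf\ge1$ on $Z$. Then $F=2f$ has the required properties.

*Step 4. The function $f$.* Some residue class $\theta_0$ modulo $h$ contains the first coordinates of at most $s/h\le\gamma p^d$ points of $Z$. By Lemma 2, there is $g\in\mathcal P_p$ with $g(y)\ge\gamma$ at all these points $(\theta,y)$.

Let $I_j(\theta)$ be the indicator of the congruence $\theta+j\equiv\theta_0\pmod h$, so that $I_j(\theta+1)=I_{j+1}(\theta)$. By (8), $\mathcal L(I_jg_j)$ differs from $2(I_{j+1}g_{j+1}-I_jg_j)$ by at most $\pi p/P$. The sum over $j$ telescopes, and the choice of $P$ gives
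$$\mathcal L\Big(-D\sum_{j<J}I_jg_j\Big)\ge2DI_0g-1.$$

By Lemma 3, there are sums $G_j$ of $O(W_j)$ signs of affine functions with $|G_j-Dg_j|\le\delta_j$ on $Y$. Put
$$f_1=-\sum_{j<J}I_jG_j,\qquad b(\theta)=\sum_{j<J}\delta_j\big(I_j(\theta)+I_{j+1}(\theta)\big).$$
Then $f_1$ is a sum of $O(p^d)$ elementary functions, and
$$\mathcal Lf_1\ge2DI_0g-1-2b.\tag{9}$$

The sum of $1+b$ over $h$ consecutive values of $\theta$ equals $M$. Therefore, there is an $h$-periodic integer function $f_0(\theta)$ with
$$f_0(\theta_0+1)=0,\qquad f_0(\theta+1)-f_0(\theta)=1+b(\theta)-MI_0(\theta).$$
It satisfies $0\le f_0\le M$, so it is a sum of at most $hM=O(p^{d-1})$ elementary functions. Also, $\mathcal Lf_0=2(1+b-MI_0)$. For $f=f_0+f_1$, inequality (9) gives
$$\mathcal Lf\ge1+2I_0(Dg-M).$$
At each point of $Z$, either $I_0=0$, or $Dg\ge\gamma D\ge M$ by (7). Thus $\mathcal Lf\ge1$ on $Z$. □

**Theorem 5.** Let $d\ge2$ and $n\ge3d+6$. For all natural $S$ and $N>n$, there is a system $A\subset\mathbb Q^n$ in general position such that $q(A)\ge N/n$ and
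$$q(B)=O\big(|B|^{2d/(3d-1)}\big)\quad(B\subseteq A,\ 1\le|B|\le S).$$
The constant depends on neither $S$ nor $N$.

**Proof.** Take $\Omega,\sigma_1,\sigma_2,\varphi$ from Lemma 4, and let $\sigma_3$ be the identity. Fix a finite set $X\subset\mathbb R^{d+2}$ representing all strict votes. Write $n=n_1+n_2+n_3$ with $n_i\ge d+2$, and regard $\mathbb R^{d+2}$ as a coordinate subspace of each block $\mathbb R^{n_i}$.

For $i=1,2,3$, $w\in\Omega$, and each *level* $l=1,\dots,N$, choose $\varphi^i_l(w)\in\mathbb R^{n_i}$ so close to $\varphi(w)$ that the signs of its products with $X$ are unchanged. We can do this so that, for each $i$, these $N|\Omega|$ vectors are distinct and in general position. Then there are $\delta,L>0$, depending on the chosen vectors, such that for every $i$ and $z\in\mathbb R^{n_i}$,
$$\delta\|z\|\le|(\varphi_l^i(w),z)|\le L\|z\|,\tag{10}$$
except that the left inequality may fail for at most $n_i-1$ pairs $(l,w)$.

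Take $\Lambda>(2L/\delta)^2$, $\Lambda>1$, and consider the $2N|\Omega|$ vectors
$$a^+_l(w)=\big(\Lambda^{l}\varphi_l^1(\sigma_1w),\ \Lambda^{2l}\varphi_l^2(\sigma_2w),\ \Lambda^{3l}\varphi_l^3(w)\big),$$
$$a^-_l(w)=-\big(\Lambda^{l}\varphi_l^1(w),\ \Lambda^{2l}\varphi_l^2(w),\ \Lambda^{3l}\varphi_l^3(w)\big).$$

*Small subsystems.* Let $B$ consist of $s\le S$ of these vectors. Let $Z$ be the set of $w$ such that $a_l^+(w)\in B$ for some $l$, and take $F$ from Lemma 4. Place the vectors of $X$ representing $F$ in the first block, with zeros elsewhere. Do the same in the second block. In the third block, place vectors representing $-2F-1$.

This gives $O(s^{2d/(3d-1)})$ vectors. For $w\in Z$, their votes on $a_l^+(w)$ sum to $\mathcal LF(w)-1\ge1$. Their votes on any $a_l^-(w)$ sum to
$$-\big(F(w)+F(w)-2F(w)-1\big)=1.$$
Hence they form a committee of $B$.

*The whole system.* Let $x=(x_1,x_2,x_3)\ne0$. Discard each level on which (10) fails for some $i$ and $w$ with $z=x_i$. There are at most $n-3$ such levels. Also discard each level on which the ratio of two nonzero numbers among
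$$\Lambda^{l}\|x_1\|,\quad\Lambda^{2l}\|x_2\|,\quad\Lambda^{3l}\|x_3\|$$
lies in $(\Lambda^{-1/2},\Lambda^{1/2})$. Each of the three pairs accounts for at most one level.

On a remaining level, one of these numbers, say the $i$th, is at least $\Lambda^{1/2}$ times each of the others. By (10) and the choice of $\Lambda$, the $i$th block determines all signs on that level:
$$\operatorname{sgn}(a_l^+(w),x)=\operatorname{sgn}(\varphi_l^i(\sigma_iw),x_i),\qquad\operatorname{sgn}(a_l^-(w),x)=-\operatorname{sgn}(\varphi_l^i(w),x_i).$$
These signs are nonzero, and $\sigma_i$ is a permutation, so exactly $|\Omega|$ of them are negative. Thus, every $x\ne0$ has a negative product with at least $(N-n)|\Omega|$ of our vectors.

By compactness of the unit sphere, this property survives a sufficiently small perturbation of the vectors. So do the finitely many strict signs used for the committees above. Perturb the vectors to distinct rational vectors in general position, and call the resulting system $A$. Then $|A|=2N|\Omega|$ and $\operatorname{ex}(A)\le2n|\Omega|$. By (2), $q(A)\ge N/n$. □

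**Corollary.** For $n\ge12$, there are constants $c,C>0$ such that, for all natural $q$,
$$c\,q^{\frac32-\frac1{2\lfloor n/3\rfloor-4}}\le H_n(q)\le C\,q^{\frac32-\frac1{2n-2}}\ln2q.$$

**Proof.** The upper bound is Theorem 4. For the lower bound, take $d=\lfloor n/3\rfloor-2$ and $S=\lfloor cq^{1+\beta_d}\rfloor$. The case $S=0$ is trivial. If $c$ is small enough, the systems of Theorem 5 satisfy (3) with $s=S$, while $q(A)$ is unbounded as $N$ grows. Hence $H_n(q)>S$. □

## UNIFORMLY DISTRIBUTED SUBSYSTEMS

We now return to the first question of the introduction. The two estimates together exclude even subsystems that are only roughly uniform.

**Theorem 6.** Let $d\ge2$ and $n\ge3d+6$. There are a constant $C$ and systems $A\subset\mathbb Q^n$ in general position, with $q(A)$ arbitrarily large, such that every nonempty $B\subseteq A$ satisfies
$$q(B)\le C|B|^{2d/(3d-1)},\qquad\operatorname{ex}(B)\ge C^{-1}|B|^{(d-1)/(3d-1)}.$$
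In particular, the sizes of their uniformly distributed subsystems are bounded in terms of $n$ alone.

**Proof.** Given $q$, let $S$ be the number $s$ from Theorem 4. Apply Theorem 5 with $N$ so large that $N/n$ exceeds the committee bound of Theorem 4. The resulting system must violate (3), so it has a subsystem $A$ with $|A|\le S$ and $q(A)>q$. The estimate of Theorem 5 applies to all subsystems of $A$, and (2) gives the bound on the excess. Finally, a uniformly distributed subsystem has excess at most $n-1$. □

**Remark.** Consider a class of systems in $\mathbb R^n$, $n\ge3$, closed under taking subsystems. By Theorem 4, either its minimal committees are bounded, or for every $m$ it contains a system of at most $m$ inequalities with $q(A)\ge cm^{2/3}$. By Theorem 6, no exponent greater than $2/3$ is valid in all dimensions.

The situation changes if the majority may be replaced by any family of pairwise intersecting winning coalitions. A sequence is a committee for some rule of this kind exactly when any two inequalities, possibly equal, have a common solution among its elements. Let $q^*(A)$ be the least length of such a sequence. Clearly, $q^*(A)\le q(A)$.

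Call a system $a_1,\dots,a_m$, $m\ge n$, *alternating* if the vectors $c_i=(-1)^ia_i$ have all determinants $\det(c_{i_1},\dots,c_{i_n})$, $i_1<\dots<i_n$, nonzero and of one sign. Gale's example is $c_i=(1,i,\dots,i^{n-1})$.

By Cramer's rule, any $n+1$ of the $c_i$ satisfy a linear relation with strictly alternating coefficients. Hence the sequence $(c_i,x)$ has at most $n-1$ sign changes. A common solution of two consecutive inequalities requires a sign change between them, so
$$q^*(A)\ge\frac{m-1}{n-1}.\tag{11}$$
The excess is attained at some $x$ with no zero products. For this $x$, each of the at most $n$ runs of equal signs of $(c_i,x)$ contributes at most 1 to the sum of votes. Since the excess has the parity of $m$, an alternating system with $m=2k+n-1$ is uniformly distributed.

**Theorem 7.** For all $m\ge n\ge2$, there is $R=R(n,m)$ such that every system $A\subset\mathbb R^n$ in general position with $q^*(A)>R$ contains an alternating subsystem of $m$ inequalities.

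**Proof.** By Ramsey's theorem, choose $N$ so that every two-coloring of the $n$-element subsets of $\{1,\dots,N\}$ has a monochromatic $m$-element set. Put $\varepsilon=(2N)^{-n}/2$.

Suppose that some finitely supported distribution on vectors $x$ solves each pair of inequalities with probability greater than $\varepsilon$. Intersections of two half-spaces have $O(s^{2n-2})$ traces on $2s$ points. Theorem 3 then gives $q^*(A)\le R$ for some $R=R(n,m)$.

Therefore, if $q^*(A)>R$, the minimax theorem provides a distribution $\mu$ on $A\times A$ such that every $x$ solves a random pair with probability at most $\varepsilon$. We claim that
$$\mu\{(a,b):(a,x)(b,x)\ge0\}\le2\varepsilon\quad(x\ne0).\tag{12}$$
Indeed, the vectors of $A$ orthogonal to $x$ are linearly independent, so some $y$ has a positive product with all of them. For small $\eta>0$, each pair in (12) is solved by $x+\eta y$ or by $-x+\eta y$.

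Draw $N$ independent pairs $(a_i,b_i)$ from $\mu$, and put $V_i=\{a_i,-b_i\}$. For each choice of one vector from each of $n-1$ of these sets, fix a hyperplane through the origin that contains the chosen vectors and depends only on them. By (12), for any other index $j$, the set $V_j$ lies strictly on one side of this hyperplane with probability at least $1-2\varepsilon$. There are at most $2^{n-1}N^n$ such conditions, so all of them hold with probability at least $1/2$. Fix such an outcome.

Any $n$ vectors taken from sets $V_i$ with different indices are now linearly independent. The sign of their determinant is unchanged when one vector is replaced by its partner, so it depends only on the indices. (This is the same-type property of Bárány and Valtr [14].) By the choice of $N$, there are $m$ indices on whose increasing $n$-tuples the sign is constant. Renumber them as $1,\dots,m$, and take $c_i=a_i$ for even $i$ and $c_i=-b_i$ for odd $i$. The vectors $(-1)^ic_i$ belong to $A$ and form an alternating subsystem. □

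**Corollary.** Define $H_n^*(q)$ in the same way as $H_n(q)$, with $q^*(\cdot)$ in place of $q(\cdot)$. For $n\ge2$ and odd $q$,
$$H_n^*(q)=(n-1)q+2.$$

**Proof.** The upper bound follows from Theorem 7 with $m=(n-1)q+2$ and from (11). By Theorem 1, any system of at most $(n-1)q+1$ inequalities in general position has $q^*\le q$. By (11), $q^*$ is unbounded on alternating systems. This gives the lower bound. □

## CONCLUSIONS

For systems in general position and unrestricted voting rules, Gale's alternating systems are unavoidable obstructions, and the Helly number is linear in $q$. For the majority rule, both statements fail when $n\ge12$. The Helly number of majority committees lies between two powers of $q$ whose exponents are both $3/2-\Theta(1/n)$. We have not determined the exact exponent in any fixed dimension $n\ge3$, nor whether the growth is superlinear for $3\le n\le11$.
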